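\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\BoA}{\mathsf{BoA}}
\DeclareMathOperator{\BRD}{\mathsf{BRD}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title[Basins of attraction by deletion]
{Basins of Attraction in Two-Player Random Potential Games:
A Short Proof by Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two players with $K$ actions each take turns best responding in an ordinal
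potential game whose potential orders the $K^2$ action profiles uniformly at
random. Collevecchio, Mimun, Quattropani, and Scarsini showed that, for
$0<\varepsilon<1/2$, the pure Nash equilibrium of rank
$\lfloor\varepsilon K\rfloor$ has a basin of attraction whose expected size is
asymptotic to $K\exp\{\sqrt{1-2\varepsilon}\}$.

We give a short, self-contained proof, valid for all ranks $k\ge1$ with
$k/K\to\varepsilon\in[0,1/2)$. We delete the rows and columns searched on the
way to the equilibrium and read its rank in the game that remains. Apart from
this idea, the proof uses one second-moment computation and dominated
convergence.
\end{abstract}

\maketitle

\section{Introduction}

In a finite potential game without ties, players who take turns best responding
end up at a pure Nash equilibrium. A large game may have many equilibria, of
very different quality, so one would like to know how strongly the dynamic
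favors the good ones. \citet{CMQS} answered this question for two-player games
with $K$ actions per player and a uniformly random potential. Such a game has
about $K/2$ equilibria. If they are ranked from best to worst, then the one of
rank $\varepsilon K$, with $0<\varepsilon<1/2$, attracts on average about
$K\exp\{\sqrt{1-2\varepsilon}\}$ of the $K^2$ starting profiles. The purpose of
this paper is to give a simpler proof of their theorem.

\subsection{Our contribution}

The proof of \citet{CMQS} exposes the equilibria first and the trajectory of the
dynamic second. It inserts the entries of the potential in increasing order
until the $k$-th equilibrium appears, and it needs the numbers of occupied rows
and columns at that random time. To find them, it couples a three-dimensional
process with an auxiliary one and applies the differential equation method of
\citet{Wormald}, with the tail bounds of \citet{Warnke}. It then sums over
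trajectories.

We reverse the order. We expose the first $\ell$ rows and columns that the
dynamic searches, and we delete them. What remains is a random game independent
of the deleted entries, and \emph{below the smallest deleted entry it has the
same equilibria as the original game}. The probability of arriving at the $k$-th
equilibrium at step $\ell+1$ is therefore an exact product of three factors
(Proposition~\ref{pr:deletion}). For fixed $\ell$ and $k/K\to\varepsilon<1/2$,
they behave as follows:
\begin{itemize}
\item the first $\ell+1$ searches use distinct rows and columns, with
probability about $1/\ell!$;
\item the last of these rows and columns contains the $k$-th equilibrium of the
remaining game, with probability about $1/K$;
\item this equilibrium beats every deleted entry, with probability about
$(\sqrt{1-2\varepsilon})^{\ell}$.
\end{itemize}
Summing over $\ell$ gives the theorem.

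There is no process of occupied rows and columns to follow, and hence no
coupling, differential equation, or exponential tail bound. The only global
quantity is the potential of the $k$-th equilibrium, which Chebyshev's
inequality locates. The same argument covers the endpoint $\varepsilon=0$,
including the best equilibrium.

\subsection{Related literature}

Ordinal potential games are due to \citet{MS}. \citet{DG} analyzed the expected
running time of best response dynamics when the potential is random. For two
players, \citet[lemmas~4.1, 4.2 and theorem~4.3]{MQS} obtained the exact law of
the running time by revealing entries only when the dynamic needs them. Our
Lemma~\ref{le:distinct} is essentially their computation. They also proved, by a
second-moment argument, that the number of equilibria is concentrated
\citep[proposition~3.2]{MQS}. Our Lemma~\ref{le:level} applies that method to
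the equilibria above a threshold. Both lemmas are proved in full below.

The closest work is \citet{CMQS}. Besides the result itself, we owe to that
paper the idea of splitting a basin according to the length of the trajectory,
which leads there too to the exponential series. The new step here is the
deletion identity, which replaces the incremental construction and its
asymptotic analysis (sections~5 and~6 of that paper).

Among later papers, \citet{AMP} studied simultaneous best responses in random
potential games, and \citet{KLZ} estimated the number and the maximal length of
best-response paths in random common-interest games. We know of no earlier proof
of the theorem other than the original one.

\section{The game}

Both players have action set $[K]=\{1,\dots,K\}$. One chooses a row and the
other a column of a $K\times K$ matrix $\Psi$ with distinct entries, the
\emph{potential}. A unilateral deviation is profitable exactly when it lowers
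$\Psi$. We call action profiles \emph{cells}. A \emph{line} is a row or a
column, viewed as a set of cells.

A cell is a (pure Nash) \emph{equilibrium} if it is minimal in both of its
lines. We list the equilibria as $\eta_1,\eta_2,\dots$ in increasing order of
potential and say that $\eta_k$ has \emph{rank} $k$. These definitions apply
equally to rectangular matrices.

\section{Random potential games}

In the model of \citet{CMQS}, the potential is a uniformly random bijection from
$[K]\times[K]$ to $[K^2]$. Only the order of the entries matters, so we may, and
do, take them to be i.i.d.\ exponential random variables with mean $K$. We use
the following standard fact.

\begin{lemma}\label{le:indep}
For a fixed set $U$ of cells, the following three objects are independent: the
relative order of the entries in $U$, which is uniform; their minimum, which is
exponential with rate $|U|/K$; and the family of entries outside $U$.
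\end{lemma}

\begin{proof}
Permuting the entries in $U$ preserves the law of $\Psi$ and changes neither of
the last two objects. Given these, all orders are therefore equally likely. The
remaining assertions follow from the independence of the entries.
\end{proof}

The minimum over the empty set, and an exponential variable with rate $0$, are
taken to be $\infty$. We write $\tau_k(m,n)$ for the potential of the $k$-th
equilibrium of an $m\times n$ matrix with i.i.d.\ exponential entries of mean
$K$. If there are fewer than $k$ equilibria, then $\tau_k(m,n)=\infty$.

\section{Best response dynamic}

Fix a starting cell $\BRD(0)$. The players best respond in turn, and the row
player moves first. Thus, if $L_1$ is the column of $\BRD(0)$, then for $i\ge1$
\[
\BRD(i)\text{ is the minimal cell of }L_i,
\qquad
L_{i+1}\text{ is the other line through }\BRD(i).
\]
For $i\ge1$, either $\BRD(i)$ is an equilibrium and the dynamic stays there
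forever, or the next step strictly lowers the potential. In particular,
$\BRD(i)$ is the minimal cell of
\[
U_i:=L_1\cup\dots\cup L_i\qquad(U_0:=\varnothing).
\]

Let $T$ be the number of times $i\ge1$ at which $\BRD(i)$ is not an equilibrium.
The dynamic is absorbed at the equilibrium $\BRD(T+1)$, whose rank we denote by
$\Lambda$. The lines $L_1,\dots,L_{T+1}$ have strictly decreasing minima. Hence
they are distinct, and the first $T$ of them avoid $\eta_\Lambda$, so that
$T\le 2K-2$.

The \emph{basin of attraction} $\BoA(\eta_k)$ is the set of starting cells for
which $\Lambda=k$. It is empty if there are fewer than $k$ equilibria.

\begin{theorem}\label{th:main}
Let $k=k(K)\ge1$ be integers with $k/K\to\varepsilon\in[0,1/2)$. Then
\[
\lim_{K\to\infty}\E\Bigl[\frac1K\,|\BoA(\eta_k)|\Bigr]
=\varphi(\varepsilon):=\exp\bigl\{\sqrt{1-2\varepsilon}\bigr\}.
\]
\end{theorem}

\begin{remark}
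The choice $k=\lfloor\varepsilon K\rfloor$ gives \citet[theorem~4.4]{CMQS}. At
$\varepsilon=0$ that index names no equilibrium. There Theorem~\ref{th:main}
gives the limit $\e$ for $\eta_1$ and for every sequence of ranks $k=o(K)$.
\end{remark}

We also recover \citet[corollary~4.5]{CMQS}.

\begin{corollary}\label{co:rank}
Let the starting cell be fixed, or uniformly random and independent of $\Psi$.
Then, for every $\varepsilon\in[0,1/2)$,
\[
\lim_{K\to\infty}\Prob(\Lambda\le\varepsilon K)
=\bigl(1-\sqrt{1-2\varepsilon}\bigr)\exp\bigl\{\sqrt{1-2\varepsilon}\bigr\}.
\]
Moreover, $\E[\Lambda/K]\to\e-5/2$.
\end{corollary}

\section{The deletion identity}

For $0\le\ell\le2K-2$, let $A_\ell$ be the event that $L_1,\dots,L_{\ell+1}$ are
distinct. Put
\[
d_i:=K-\lfloor i/2\rfloor,\qquad s_i:=d_1+\dots+d_i\qquad(s_0:=0).
\]
If $L_1,\dots,L_i$ are distinct, then $L_i$ crosses exactly $\lfloor i/2\rfloor$
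of its predecessors. It therefore contributes $d_i$ new cells, and $|U_i|=s_i$.

An event that prescribes $L_1,\dots,L_{\ell+1}$ depends only on the relative
order of the entries in the first $\ell$ prescribed lines. So, by
Lemma~\ref{le:indep},
\begin{equation}\label{eq:fresh}
\begin{gathered}
\text{given $L_1,\dots,L_{\ell+1}$, the minimum over $U_\ell$ and the entries
outside $U_\ell$}\\
\text{have the same joint law as if $U_\ell$ were a fixed set.}
\end{gathered}
\end{equation}

\begin{lemma}\label{le:distinct}
For $1\le\ell\le2K-2$ we have $\Prob(A_\ell)=\Prob(A_{\ell-1})\,d_\ell/s_\ell$.
Consequently $\Prob(A_\ell)\le1/\ell!$, and $\Prob(A_\ell)\to1/\ell!$ as
$K\to\infty$ with $\ell$ fixed.
\end{lemma}

\begin{proof}
Condition on distinct lines $L_1,\dots,L_\ell$. If $\BRD(\ell)\notin U_{\ell-1}$,
then $L_{\ell+1}$ is a new line, since it contains this cell and differs from
$L_\ell$. Otherwise $\BRD(\ell)=\BRD(\ell-1)$ and $L_{\ell+1}=L_{\ell-1}$. So
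$A_\ell$ occurs exactly when the minimum over the $s_\ell$ cells of $U_\ell$ is
attained at one of the $d_\ell$ cells outside $U_{\ell-1}$. By \eqref{eq:fresh},
applied with $\ell-1$, this has probability $d_\ell/s_\ell$. This ratio tends to
$1/\ell$, and it is at most $1/\ell$ because $d_i$ is nonincreasing. Finally,
$\Prob(A_0)=1$.
\end{proof}

The next example shows the effect of deleting the searched lines.

\begin{example}
Consider the potentials
\[
\Psi=\left(\begin{array}{c|ccc}
9&3&12&4\\ \hline
11&\mathbf{2}&7&16\\
13&8&\mathbf{1}&14\\
15&10&6&5
\end{array}\right),
\qquad
\Psi'=\begin{pmatrix}
\mathbf{2}&7&16\\
8&\mathbf{1}&14\\
10&6&\mathbf{5}
\end{pmatrix},
\]
with equilibria in bold. From the first column of $\Psi$ the dynamic visits the
entries $9,3,2$, so $T=2$ and $\Lambda=2$. Deleting the first column and the
first row leaves $\Psi'$. A new equilibrium appears, with potential $5$, but
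nothing changes below the smallest deleted entry, which is $3$.
\end{example}

\begin{proposition}\label{pr:deletion}
For every starting cell, every $k\ge1$, and $0\le\ell\le2K-2$,
\[
\Prob(\Lambda=k,\ T=\ell)
=\Prob(A_\ell)\cdot\frac1{d_\ell}\cdot
\Prob\bigl(\tau_k(d_\ell,d_{\ell+1})<M_\ell\bigr),
\]
where $M_\ell$ is exponential with rate $s_\ell/K$ and independent of
$\tau_k(d_\ell,d_{\ell+1})$.
\end{proposition}

\begin{proof}
Since $T=\ell$ implies $A_\ell$, we condition on distinct lines
$L_1,\dots,L_{\ell+1}$. Delete $L_1,\dots,L_\ell$, that is,
$\lfloor\ell/2\rfloor$ rows and $\lceil\ell/2\rceil$ columns. Let $\Psi'$ be the
remaining $d_\ell\times d_{\ell+1}$ matrix, and let $M_\ell$ be the smallest
deleted entry. A cell with potential below $M_\ell$ belongs to $\Psi'$ and beats
all deleted cells. Hence $\Psi$ and $\Psi'$ have the same equilibria below
$M_\ell$, with the same ranks.

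We claim that $\Lambda=k$ and $T=\ell$ if and only if
\begin{equation}\label{eq:event}
\text{$\Psi'$ has a $k$-th equilibrium, which lies on $L_{\ell+1}$ and has
potential below $M_\ell$.}
\end{equation}
If $\Lambda=k$ and $T=\ell$, then $\eta_k=\BRD(\ell+1)$ lies on $L_{\ell+1}$, and
$\Psi(\eta_k)<M_\ell$ because the minima of $L_1,\dots,L_{\ell+1}$ strictly
decrease. This gives \eqref{eq:event}. Conversely, the cell in \eqref{eq:event}
is $\eta_k$. Being an equilibrium on $L_{\ell+1}$, it is the minimal cell
$\BRD(\ell+1)$ of that line. It lies outside $U_\ell$, so the dynamic was not
absorbed at any of the times $1,\dots,\ell$. This proves the claim.

By \eqref{eq:fresh}, the entries of $\Psi'$ are still i.i.d.\ exponential with
mean $K$, and $M_\ell$ is an independent exponential variable with rate
$s_\ell/K$. Exactly $d_\ell$ lines of $\Psi'$ have the direction of
$L_{\ell+1}$. Permuting them preserves the law of $\Psi'$ and the potentials of
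its equilibria, so the probability of \eqref{eq:event} is unchanged if
$L_{\ell+1}$ is replaced by any of them. It therefore equals
$\Prob(\tau_k(d_\ell,d_{\ell+1})<M_\ell)/d_\ell$, whichever distinct lines we
conditioned on.
\end{proof}

\section{Asymptotic analysis of the $k$-th equilibrium}

\begin{lemma}\label{le:level}
Let $K\to\infty$ with $m/K\to1$, $n/K\to1$, $k\ge1$, and
$k/K\to\varepsilon\in[0,1/2)$. Then $\tau_k(m,n)$ converges in probability to
$t_\varepsilon:=-\log\sqrt{1-2\varepsilon}$.
\end{lemma}

\begin{proof}
For fixed $t\ge0$, let $N_t$ count the equilibria with potential above $t$. The
two lines through a cell cover $h:=m+n-1$ cells, so Lemma~\ref{le:indep} gives
\[
\E[N_t]=\frac{mn}{h}\,\e^{-ht/K}\sim\frac K2\,\e^{-2t}.
\]
Two cells on a common line cannot both be equilibria. For any other pair, the
four lines through them cover $2(h-1)$ cells. Both are equilibria exactly when
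one is minimal in this union and the other is minimal in its own two lines,
which has probability $\frac{2}{2(h-1)}\cdot\frac1h$. In that case both
potentials exceed $t$ exactly when the minimum over the union does. By
Lemma~\ref{le:indep} again,
\[
\E[N_t(N_t-1)]=\frac{m(m-1)n(n-1)}{h(h-1)}\,\e^{-2(h-1)t/K}
\sim\Bigl(\frac K2\,\e^{-2t}\Bigr)^2 .
\]
By Chebyshev's inequality, $N_t/K\to\e^{-2t}/2$ in probability, and thus
$(N_0-N_t)/K\to(1-\e^{-2t})/2$. This limit is strictly increasing in $t$ and
equals $\varepsilon$ at $t_\varepsilon$. Hence
$\Prob(\tau_k(m,n)\le t)=\Prob(N_0-N_t\ge k)$ tends to $1$ for $t>t_\varepsilon$
and to $0$ for $0\le t<t_\varepsilon$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Summing Proposition~\ref{pr:deletion} over $\ell$ and over the $K^2$ starting
cells gives
\begin{equation}\label{eq:sum}
\frac1K\E|\BoA(\eta_k)|=K\Prob(\Lambda=k)
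=\sum_{\ell=0}^{2K-2}\Prob(A_\ell)\cdot\frac K{d_\ell}\cdot
\Prob\bigl(\tau_k(d_\ell,d_{\ell+1})<M_\ell\bigr).
\end{equation}
Fix $\ell$ and let $K\to\infty$. The first factor tends to $1/\ell!$ by
Lemma~\ref{le:distinct}, and the second tends to $1$. With
$\tau=\tau_k(d_\ell,d_{\ell+1})$, the third is
$\E[\e^{-s_\ell\tau/K};\,\tau<\infty]$. Since $s_\ell/K\to\ell$,
Lemma~\ref{le:level} and bounded convergence show that it tends to
$\e^{-\ell t_\varepsilon}=(\sqrt{1-2\varepsilon})^{\ell}$.

The term $\ell=0$ is at most $1$. For $\ell\ge1$ we have $s_\ell\ge K$, so by
Lemma~\ref{le:distinct} the $\ell$-th term is at most
\[
\Prob(A_\ell)\,\frac K{d_\ell}=\Prob(A_{\ell-1})\,\frac K{s_\ell}
\le\frac1{(\ell-1)!}.
\]
By dominated convergence, \eqref{eq:sum} tends to
\[
\sum_{\ell=0}^\infty\frac{(\sqrt{1-2\varepsilon})^{\ell}}{\ell!}
=\exp\bigl\{\sqrt{1-2\varepsilon}\bigr\}.\qedhere
\]
\end{proof}

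\begin{proof}[Proof of Corollary~\ref{co:rank}]
By \eqref{eq:sum} and the bounds on its terms, the law of $\Lambda$ does not
depend on the starting cell, and $K\Prob(\Lambda=k)\le1+\e$ for all $k$ and $K$.
Theorem~\ref{th:main} and bounded convergence give
\[
\Prob(\Lambda\le\varepsilon K)
=\int_0^{\lfloor\varepsilon K\rfloor/K}K\Prob(\Lambda=\lceil xK\rceil)\,dx
\longrightarrow\int_0^\varepsilon\varphi(x)\,dx
=\int_{\sqrt{1-2\varepsilon}}^1u\,\e^u\,du,
\]
which is the stated limit. It tends to $1$ as $\varepsilon\uparrow1/2$, so
$\Lambda/K$ converges in distribution to the law with density $\varphi$ on
$[0,1/2]$. As $0\le\Lambda/K\le1$, its mean converges to
$\int_0^1\frac12(1-u^2)\,u\,\e^u\,du=\e-5/2$.
\end{proof}

\section{List of symbols}

\noindent
\begin{tabular}{p{.14\textwidth}p{.78\textwidth}}
$A_\ell$ & event that $L_1,\dots,L_{\ell+1}$ are distinct\\
$\BoA(\eta_k)$ & set of starting cells that lead to $\eta_k$\\
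$\BRD(i)$ & cell occupied by the dynamic at time $i$\\
$d_i$, $s_i$ & $K-\lfloor i/2\rfloor$ and $d_1+\dots+d_i$\\
$L_i$, $U_i$ & line searched at step $i$, and $L_1\cup\dots\cup L_i$\\
$M_\ell$ & smallest deleted entry\\
$N_t$ & number of equilibria with potential above $t$\\
$T$ & number of times $i\ge1$ at which $\BRD(i)$ is not an equilibrium\\
$\eta_k$ & equilibrium with the $k$-th smallest potential\\
$\Lambda$ & rank of the equilibrium reached\\
$\tau_k(m,n)$ & potential of the $k$-th equilibrium of a random $m\times n$ game\\
$\Psi$, $\Psi'$ & potential before and after the deletion
\end{tabular}

\end{document}
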